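# Causal Discovery with Arbitrarily Dependent Latent Confounders from a Single Cumulant

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant methods for linear non-Gaussian causal models assume that the latent confounders are independent, or are linear mixtures of independent sources. We show that this assumption can be removed. Certain rank-one terms of a cumulant tensor can be computed by linear algebra even when the rest of the tensor has no independent-component structure, and the noises of the observed variables produce such terms. Suppose the confounders fall into independent groups (possibly just one), and any $t$ confounders in a group have at least $t+1$ children. Then, for every joint law within the groups and almost all coefficients, one cumulant tensor determines the causal graph over the observed variables. It also determines their causal coefficients, apart from a finite ambiguity that already occurs with independent confounders. No pure children are needed. Order four suffices on the graphs treated by Cai et al. (2023), and order five suffices for a single group. With at most $\ell$ independent confounders per variable, order $2\ell+3$ suffices, and it is optimal in the worst case over source laws.

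## 1. Introduction

Unmeasured common causes are a basic obstacle to causal discovery, and there is seldom a reason to expect them to be independent of one another. We study linear acyclic models in which observed variables may cause each other, may share many confounders, and the joint law of these confounders is unknown.

The latent-variable linear non-Gaussian acyclic model (lvLiNGAM) was first estimated by overcomplete independent component analysis, or OICA (Hoyer et al., 2008; Salehkaleybar et al., 2020). Cai et al. (2023, Theorem 3.10) replaced OICA by cumulant formulas and independence tests. They require independent confounders, each with three children and a pure set of observed variables, and they leave dependent confounders as an open direction. Schkoda et al. (2024) and M. Cai & Hara (2026) removed the graphical restrictions. They keep independence, assume generic source cumulants, and need cumulants of order above $h+2$ for a pair with $h$ confounders. Linear relations among latent variables are allowed by M. Cai et al. (2025), with one latent parent per observed variable, and by Dai et al. (2026), with an OICA oracle. In all these models the data are a linear mixture of independent scalar sources. General confounding is treated by Wang & Drton (2023) when no parent-child pair is confounded, and by Tramontano et al. (2024) when the graph is known.

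Our starting point is that the whole mixture need not be decomposed. Take $X_1=\alpha_1L+S_1$ and $X_2=\alpha_2L+S_2$. The matrix with entries $\mathrm{cum}(X_1,X_2,X_i,X_j)$ is proportional to $\alpha\alpha^\top$, which is the formula of Cai et al. (2023). It holds because the polynomial $x_1x_2$ vanishes on both noise directions and not on $\alpha$. A polynomial can also vanish on an entire subspace. It then removes any confounding confined to that subspace, whatever its law.

We turn this observation into an algorithm. First, we find the directions that can be singled out in this way, without knowing the polynomials. Then we show that these include the total-effect vector of each observed variable, and that the others come from the confounders. Finally, we tell the two kinds apart by their supports. The table lists the orders given by our main result, Theorem 3.7. Here $\ell$ is the largest number of groups pointing to one observed variable.

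| Law of the confounders | Condition on the graph | Order |
|---|---|---|
| Arbitrary | any $t$ confounders have at least $t+2$ children | $4$ |
| Arbitrary | any $t$ confounders have at least $t+1$ children | $5$ |
| Mutually independent | each has at least two children | $2\ell+3$ |
| Independent groups, each arbitrary | any $t$ in one group have at least $t+1$ children | $4\ell+7$ |

The first row already covers the graphs of Cai et al. (2023). In the last two rows, confounders may outnumber observed variables.

Section 2 gives the closed-form solution, and Section 3 applies it to causal discovery. Section 4 contains examples, Section 5 discusses sharpness and limitations, and Section 6 concludes. All proofs are in Appendix A.

## 2. Closed-Form Solution for Isolated Components

Let $Y=Z_1+\dots+Z_N\in\mathbb R^p$, where the $Z_k$ are independent and $Z_k$ takes values in a subspace $U_k$. Write $\mathrm{Sym}^t(U)$ for the span of $\{u^{\otimes t}:u\in U\}$. The cumulant tensor of order $n$ has the form

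$$F=\mathrm{cum}_n(Y)=F_1+\dots+F_N,\qquad F_k\in \mathrm{Sym}^n(U_k). \tag{1}$$

A *form* is a homogeneous polynomial on $\mathbb R^p$. A form $q$ of degree $j\le t$ acts linearly on symmetric tensors by contraction:

$$q\circ c^{\otimes t}=q(c)\,c^{\otimes(t-j)}.$$

For example, $(x_1x_2)\circ F$ has entries $\mathrm{cum}(Y_1,Y_2,\cdot,\dots,\cdot)$. A matrix $M$ acts by $M\cdot c^{\otimes t}=(Mc)^{\otimes t}$. A *direction* is a nonzero vector up to scale.

Fix $r\ge1$ and $n\ge 2r$, and put $d=n-r$. Define the linear spaces

$$V(F)=\{q\circ F:\deg q=r\},\qquad \mathcal K(F)=\{T\in \mathrm{Sym}^n(\mathbb R^p):V(T)\subseteq V(F)\}.$$

**Definition 2.1 (Isolated direction).** A direction $c$ is *isolated* in $F$ if some form $q$ of degree $r$ satisfies

$$q(c)\ne0,\qquad q\circ F=c^{\otimes d},\qquad q\circ T\in\mathbb R\,c^{\otimes d}\ \text{ for all }T\in\mathcal K(F). \tag{2}$$

The set of isolated directions is denoted by $\mathrm{Iso}(F)$.

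**Theorem 2.2.** *Let $F$ be any symmetric tensor of order $n$.*

*(a) For $T\in\mathcal K(F)$, the rule $\Phi_T(q\circ F)=q\circ T$ defines a linear map on $V(F)$. The set $\mathrm{Iso}(F)$ has at most $\dim V(F)$ elements. For almost every $T\in\mathcal K(F)$, each $c^{\otimes d}$ with $c\in\mathrm{Iso}(F)$ is an eigenvector of $\Phi_T$ with a simple real eigenvalue.*

*(b) If $M$ is an injective matrix, then $\mathrm{Iso}(M\cdot F)=M\,\mathrm{Iso}(F)$.*

To compute $\mathrm{Iso}(F)$, solve the linear system defining $\mathcal K(F)$ and draw a Gaussian $T$ from this space. Among the eigenvectors of $\Phi_T$ with simple real eigenvalues, keep those that are proportional to some $c^{\otimes d}$ and pass the test (2). Any solution $q$ of $q\circ F=c^{\otimes d}$ may be used in the test.

The space $V(F)$ is the classical catalecticant image (Iarrobino & Kanev, 1999). At order four, $\mathcal K(F)$ underlies the FOOBI algorithm of De Lathauwer et al. (2007). Splitting spaces of derivatives by operators that preserve them is an idea used by Garg et al. (2020), and Kileel & Pereira (2019) decompose generic tensors of the form (1). We need statements that allow degenerate blocks and overlapping subspaces. The first is the following.

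**Theorem 2.3.** *Let $n\ge2r+1$ and $F=\kappa c^{\otimes n}+F'$ with $\kappa\ne0$. If a form $q$ of degree $r$ satisfies $q(c)\ne0$ and $q\circ F'=0$, then $c\in\mathrm{Iso}(F)$.*

Under either of the next two conditions we can describe all isolated directions.

**Definition 2.4.** The family $U_1,\dots,U_N$ is *$r$-independent* if the sum of the spaces $\mathrm{Sym}^r(U_k)$ is direct. Let $P_i$ be the set of $k$ for which the coordinate $x_i$ is not identically zero on $U_k$. The family is *locally direct* if the sum $\sum_{k\in P_i\cup P_j}U_k$ is direct whenever $P_i\cap P_j\neq\emptyset$, including the case $i=j$.

**Theorem 2.5.** *In (1), suppose that either (a) the family is $r$-independent and $n\ge2r+1$, or (b) it is locally direct and $(r,n)=(2,4)$. Then $\mathrm{Iso}(F)=\bigcup_k\mathrm{Iso}(F_k)$. Moreover, every locally direct family is $2$-independent.*

## 3. Estimation of lvLiNGAM with Dependent Confounders

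We first state the model. We then relate its isolated directions to the graph, and finally give the algorithm.

### 3.1. lvLiNGAM with Dependent Confounders

Let

$$X=BX+\Lambda L+S, \tag{3}$$

where $X\in\mathbb R^p$ is observed and $L\in\mathbb R^m$ is latent. The free entries of $B$ and $\Lambda$ correspond to the edges of a directed acyclic graph. "Almost all" refers to Lebesgue measure on these entries.

The vector $L$ is partitioned into groups $L^{(1)},\dots,L^{(K)}$. The groups and the noises $S_1,\dots,S_p$ are mutually independent and have finite moments of order $n$. **The law within each group is otherwise arbitrary.** Taking $K=1$ imposes no independence among confounders. Groups of size one give the canonical lvLiNGAM.

Let $\Lambda_k$ contain the columns of group $k$, and let $U_k$ be its column space. Let $\mathcal U$ be the family consisting of $U_1,\dots,U_K$ and the coordinate axes $\mathbb Re_1,\dots,\mathbb Re_p$. Put $A=(I-B)^{-1}$. Its column $a_i$ lists the total effects of $X_i$. We write $\mathrm{De}(\cdot)$ for the indices of the observed descendants, with $i\in\mathrm{De}(X_i)$.

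**Assumption 3.1 (One spare child).** Any $t\ge1$ confounders in the same group have at least $t+1$ children in total.

**Assumption 3.2 (Non-Gaussian noise).** $\mathrm{cum}_n(S_i)\ne0$ for every $i$.

For independent confounders, Assumption 3.1 says that each has two children, which is part of the definition of the canonical model. Assumption 3.2 concerns only the noises, so confounders may be Gaussian.

We say that $X_i$ *masks* $L_a$ if $\mathrm{De}(X_i)=\mathrm{De}(L_a)$. In that case the total effects of $X_i$ are in general not identifiable even with independent confounders, because $S_i$ and $L_a$ can exchange roles (Salehkaleybar et al., 2020).

**Definition 3.3 (Admissible orders).** The pair $(r,n)$ is *admissible* if one of the following holds.

- **(R1)** $r\ge\ell+1$ and $n\ge4r+3$.
- **(R2)** $\mathcal U$ is $r$-independent for almost all $\Lambda$, and $n\ge2r+1$.
- **(R3)** $\mathcal U$ is locally direct for almost all $\Lambda$, and $(r,n)=(2,4)$.

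Case (R1) is available for every graph. The other two lower the order.

**Lemma 3.4.** *Suppose Assumption 3.1 holds.*

*(a) If $U_k\cap U_{k'}=\{0\}$ for all $k\neq k'$ and almost all $\Lambda$, then (R2) holds for $r=\ell+1$ and $n\ge2\ell+3$. This includes a single group, and it includes independent confounders.*

*(b) If the confounders are independent and each points to all observed variables, then (R2) holds whenever $\binom{p+r-1}{r}\ge p+m$ and $n\ge2r+1$.*

*(c) If any $t\ge1$ confounders have at least $t+2$ children, then (R3) holds.*

### 3.2. Isolated Directions of the Model

#### 3.2.1. Identify the noise and confounder directions

Let $F_\Lambda=\mathrm{cum}_n(\Lambda L+S)$. By Theorem 2.2(b),

$$\mathrm{Iso}(\mathrm{cum}_n(X))=A\,\mathrm{Iso}(F_\Lambda). \tag{4}$$

**Lemma 3.5.** *Suppose Assumption 3.1 holds and $(r,n)$ is admissible. There is a finite set $\Gamma\subset\mathbb R^m\setminus\{0\}$, not depending on $B$ or $\Lambda$, such that for almost all $\Lambda$,*

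$$\{e_i:\mathrm{cum}_n(S_i)\ne0\}\ \subseteq\ \mathrm{Iso}(F_\Lambda)\ \subseteq\ \{e_1,\dots,e_p\}\cup\Lambda\Gamma .$$

The second inclusion is the delicate one. When the $U_k$ overlap, a sum of blocks can have isolated directions that no single block has. The lemma shows that, for almost all loadings, every extra direction is the image of one of finitely many fixed latent vectors. Its support can therefore be read from the graph.

#### 3.2.2. Determine the causal order

As in Salehkaleybar et al. (2020), we compare supports. Given a finite set $\mathcal C$ of directions, start with $J=\emptyset$ and repeat the following step until $J=\{1,\dots,p\}$.

> **Peeling step.** Choose $i\notin J$ such that $\mathrm{supp}(c)\setminus J=\{i\}$ for some $c\in\mathcal C$. Among all such $c$, collect those of smallest support size in a list $\mathcal A_i$, scaled so that $c_i=1$. Add $i$ to $J$.

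**Lemma 3.6.** *Suppose $\mathcal C$ consists of $a_1,\dots,a_p$ and of directions whose supports are unions of sets $\mathrm{De}(L_a)$. Suppose all edge coefficients are nonzero. Then peeling visits the variables in a reverse causal order, and $a_i\in\mathcal A_i$. Any other member of $\mathcal A_i$ has support $\mathrm{De}(X_i)$, and can exist only if $X_i$ masks a confounder.*

### 3.3. From Isolated Directions to the Causal Structure

**Algorithm 1.** *Input:* $F=\mathrm{cum}_n(X)$ and $r$.

1. Compute $\mathcal C=\mathrm{Iso}(F)$ as in Section 2.
2. Compute $\mathcal A_1,\dots,\mathcal A_p$ by peeling.
3. Among the matrices $\hat A$ whose $i$-th column lies in $\mathcal A_i$ for all $i$, choose one for which $\hat B=I-\hat A^{-1}$ has the fewest nonzero entries.
4. Return the lists, $\hat B$, and the matrix $\hat\Lambda$ with columns $(I-\hat B)c$ for the unused $c\in\mathcal C$.

The algorithm is given neither the groups nor the number of confounders. Step 3 is the sparsity principle used for independent confounders by Schkoda et al. (2024) and M. Cai & Hara (2026).

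**Theorem 3.7.** *Fix a graph and any law of $(L,S)$ in model (3) satisfying Assumptions 3.1 and 3.2. Let $(r,n)$ be admissible. For almost all $(B,\Lambda)$, Algorithm 1 has the following properties with probability one.*

*(i) The support of $\hat B$ is the true graph over the observed variables.*

*(ii) Each $a_i$ lies in the finite list $\mathcal A_i$, and $\mathcal A_i=\{a_i\}$ unless $X_i$ masks a confounder. If no confounder is masked, then $\hat B=B$.*

*(iii) Suppose that all groups have size one and nonzero $n$-th cumulant, and that (R2) or (R3) holds. Then $\mathcal C$ consists exactly of the columns of the mixing matrix $[A\Lambda,\ A]$, and the exceptional set of coefficients can be chosen independently of the laws. If no confounder is masked, then $\hat\Lambda=\Lambda$ up to the order and scale of its columns.*

The noises may have their nonzero cumulants at different admissible orders. One then takes the union of the sets $\mathcal C$ over these orders, and (i) and (ii) hold with the same proof.

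We now recover the theorem of Cai et al. (2023), with no exceptional set. A *pure set* of $L_a$ is a set of observed variables whose only neighbor outside the set is $L_a$. We read their assumption as requiring that $L_a$ also has a child outside its pure set. Otherwise a chain $X_1\to X_2\to X_3$ with one common confounder would qualify, although its coefficients are not identifiable.

**Corollary 3.8.** *Suppose each confounder has at least three children, a pure set, and a child outside that set. Suppose the noises have nonzero fourth cumulants, and take $(r,n)=(2,4)$.*

*(a) Let the confounders be independent with nonzero fourth cumulants. For every distribution faithful to the graph, Algorithm 1 returns $B$, and $\Lambda$ up to order and scale. If the confounders have unit variance, the covariance of $X$ fixes the scales up to sign.*

*(b) Let the confounders have any joint law with finite fourth moments. Then Algorithm 1 returns $B$ for almost all coefficients.*

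### 3.4. Time Complexity Analysis

The linear system for $\mathcal K(F)$ has at most $p^n$ unknowns and $p^n$ equations. Steps 1 and 2 therefore take $O(p^{3n})$ arithmetic operations and one eigendecomposition of size at most $p^r$. Step 3 takes $\prod_i|\mathcal A_i|$ triangular inversions. Without masking this is a single inversion, so the algorithm is polynomial for fixed $n$. In general, Step 3 can be exponential in the number of masking variables.

## 4. Examples

**Nonlinearly related confounders.** Let $X_1\to X_2$ and $X_3\to X_4$, and let $L=(H,H^2)$ point to all four variables, with $H$ standard normal. There is no pure set, and both edges are confounded. Also, $L$ is not a linear mixture of independent sources, since its support is not contained in a line and contains no parallelogram. Lemma 3.4(c) applies and nothing is masked. Hence the fourth cumulant gives $B$ for almost all coefficients.

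**Almost as many confounders as variables.** Let $p-1$ confounders with an arbitrary joint law point to all $p$ observed variables. For almost all coefficients, the fifth cumulant determines the observed graph, however dense it is. If that graph has at least two roots, nothing is masked and $B$ is determined too.

**Many independent confounders.** Let $210$ independent confounders point to all of $10$ observed variables. Since $\binom{12}{3}=220$, Lemma 3.4(b) gives the whole mixing matrix from order $7$. The pairwise rank conditions of Schkoda et al. (2024) and M. Cai & Hara (2026) need orders above $212$ here.

## 5. Discussion

The order $2\ell+3$ given by Lemma 3.4(a) and Theorem 3.7(iii) cannot be lowered, even if all lower cumulants are used together.

**Proposition 5.1.** *Consider two bivariate models, each with $\ell\ge1$ independent confounders. One has the edge $X_1\to X_2$ and the other has $X_2\to X_1$, with edge coefficients in $(0,1)$. For almost all coefficients of the two models, there are source laws under which their cumulants agree up to order $2\ell+2$. Every source can be chosen to have nonzero cumulants of all orders $2,\dots,2\ell+2$.*

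For two variables, Schkoda et al. (2024) use a smaller order. Proposition 5.1 shows that this gain depends on their assumption of generic source cumulants.

When Assumption 3.1 fails, the cumulants can leave infinitely many choices for $B$.

**Proposition 5.2.** *Suppose every confounder has at least two children, and some group violates Assumption 3.1 and has a density. Then, for every $B$ and almost all $\Lambda$, a continuum of models (3) have the same groups, the same causal order and the same cumulants up to order $n$, but distinct matrices $B$. This holds for every $n$ for which the moments exist.*

These alternative models may have additional edges. The proposition therefore does not exclude identification under other graphical restrictions, such as those of Wang & Drton (2023).

Our results, like the theorem they extend, concern population cumulants. We give no finite-sample analysis or experiments. For dependent confounders, the exceptional set of coefficients may depend on their law. We do not recover the individual loadings of a dependent group, since the group may be replaced by any invertible linear image of itself. We also do not claim that $4\ell+7$ is optimal.

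## 6. Conclusion

Independence of the confounders is not needed for cumulant-based discovery in linear non-Gaussian models. One spare child for each set of confounders within a group suffices to recover the observed graph from a single cumulant tensor. Open questions include the optimal order for overlapping groups and the sample complexity of the method.

## References

- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Cai, M., Gao, P., and Hara, H. Causal discovery for linear DAGs with dependent latent variables via higher-order cumulants. arXiv:2510.14780, 2025.
- Cai, M. and Hara, H. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.
- Cai, R., Huang, Z., Chen, W., Hao, Z., and Zhang, K. Causal discovery with latent confounders based on higher-order cumulants. *ICML*, 2023.
- Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
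- De Lathauwer, L., Castaing, J., and Cardoso, J.-F. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 55, 2007.
- Garg, A., Kayal, N., and Saha, C. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*, 2020.
- Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.
- Iarrobino, A. and Kanev, V. *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.
- Kileel, J. and Pereira, J. M. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007, 2019.
- Salehkaleybar, S., Ghassami, A., Kiyavash, N., and Zhang, K. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.
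- Schkoda, D., Robeva, E., and Drton, M. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.
- Tramontano, D., Drton, M., and Etesami, J. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.
- Wang, Y. S. and Drton, M. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 24, 2023.

## Appendix A. Proofs

We use $(qq')\circ T=q\circ(q'\circ T)$ and three elementary facts about a symmetric tensor $T$ of order $t\ge1$.

- **(F1)** If $q\circ T=0$ for all forms $q$ of one fixed degree $j\le t$, then $T=0$.
- **(F2)** $T\in\mathrm{Sym}^t(U)$ if and only if $h\circ T=0$ for every linear form $h$ vanishing on $U$.
- **(F3)** If $T\in\mathrm{Sym}^t(U)$, then $q\circ T\in\mathrm{Sym}^{t-\deg q}(U)$, and $q\circ T$ depends only on the restriction of $q$ to $U$.

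We also need three lemmas.

**Lemma A.1.** *If $\deg g\le d$ and $g\circ F=0$, then $g\circ T=0$ for all $T\in\mathcal K(F)$.*

*Proof.* The form $g$ annihilates $V(F)$, hence $V(T)$. So $q\circ(g\circ T)=0$ for all $q$ of degree $r$. The tensor $g\circ T$ has order at least $r$, so (F1) applies. ∎

**Lemma A.2.** *Suppose that any $t\ge1$ columns of a matrix have their free entries in at least $t+\sigma$ rows. For almost all values, the matrix is injective, and its column space has no nonzero vector with at most $\sigma$ nonzero entries.*

*Proof.* Delete any $\sigma$ rows. Hall's marriage theorem matches the columns to distinct remaining rows, so some maximal minor is a nonzero polynomial. Hence all these submatrices are injective for almost all values. ∎

**Lemma A.3.** *Let $Y$ have a density $f$ and finite moments of order $n$. Any symmetric tensors close enough to its cumulants of orders $1,\dots,n$ are the cumulants of some random vector.*

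*Proof.* Choose a bounded set $\Omega$ of positive probability. Consider $f\cdot(1+1_\Omega h)$, where $h$ is a polynomial of degree at most $n$. The change in the moments of orders $0,\dots,n$ is linear in $h$, and its matrix is the positive definite Gram matrix of the monomials under $f1_\Omega$. Every small change that preserves total mass is therefore produced by a small $h$, which gives a density. Finally, moments are polynomials in cumulants. ∎

### A.1. Proof of Theorem 2.2

(a) Since $r\le d$, Lemma A.1 shows that $\Phi_T$ is well defined. If $c^{\otimes d}\in V(F)$, then $c^{\otimes n}\in\mathcal K(F)$. Lemma A.1 then also shows that $q(c)$ and all $q\circ T$ are the same for every solution of $q\circ F=c^{\otimes d}$. This justifies the test described after the theorem.

Let $c$ and $q$ satisfy (2), and write $q\circ T=\mu(T)c^{\otimes d}$. Then $c^{\otimes d}$ is an eigenvector of $\Phi_T$ with eigenvalue $\mu(T)$. Put $H=\{y\in V(F):q\circ y=0\}$. For $q'$ of degree $r$,

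$$q\circ(q'\circ F)=q'(c)\,c^{\otimes(d-r)},\qquad q\circ(q'\circ T)=\mu(T)\,q'(c)\,c^{\otimes(d-r)}.$$

The first identity gives $H=\{q'\circ F:q'(c)=0\}$ and $V(F)=\mathbb Rc^{\otimes d}\oplus H$. The second shows that every $\Phi_T$ preserves $H$.

The map $\Phi_{c^{\otimes n}}$ is zero on $H$ and multiplies $c^{\otimes d}$ by $q(c)\ne0$. Adding a multiple of $c^{\otimes n}$ to $T$ thus shifts $\mu(T)$ and leaves $\Phi_T|_H$ unchanged. Hence $\det(\Phi_T|_H-\mu(T)I)$ is a nonzero polynomial in $T$, and $\mu(T)$ is simple for almost every $T$.

Any finite set of isolated directions therefore gives distinct simple eigenvalues of a single $\Phi_T$. So there are at most $\dim V(F)$ such directions, and almost every $T$ works for all of them.

(b) We have $q\circ(M\cdot F)=M\cdot(q_M\circ F)$, where $q_M(z)=q(Mz)$. The map $q\mapsto q_M$ is onto, so $V(M\cdot F)=M\cdot V(F)$. By Lemma A.1 and (F2), every member of $\mathcal K(M\cdot F)$ lies in $\mathrm{Sym}^n(\mathrm{im}\,M)$. Thus $\mathcal K(M\cdot F)=M\cdot\mathcal K(F)$. Also, $c^{\otimes d}\in V(M\cdot F)$ forces $c\in\mathrm{im}\,M$. The conditions (2) for the two tensors now correspond under $M$. ∎

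### A.2. Proof of Theorem 2.3

Rescale $q$ so that $q\circ F=c^{\otimes d}$. Let $h$ be linear with $h(c)=0$. Then $(hq)\circ F=0$ and $\deg(hq)=r+1\le d$. By Lemma A.1, $h\circ(q\circ T)=0$ for every $T\in\mathcal K(F)$. By (F2), $q\circ T\in\mathbb Rc^{\otimes d}$. ∎

### A.3. Proof of Theorem 2.5

Put $W_t=\sum_k\mathrm{Sym}^t(U_k)$.

*Step 1: this sum is direct for $t\ge r$.* Suppose the family is locally direct and $\sum_ky_k=0$ with $y_k\in\mathrm{Sym}^2(U_k)$. The vector $x_i\circ y_k$ lies in $U_k$ and vanishes unless $k\in P_i$. Local directness gives $x_i\circ y_k=0$ for all $i$ and $k$, so $y_k=0$. Thus the family is $r$-independent in both cases. For $t>r$, contract a relation with forms of degree $t-r$ and use (F1).

*Step 2: $V(F)=\bigoplus_kV(F_k)$.* Forms of degree $r$ are the linear functionals on $\mathrm{Sym}^r(\mathbb R^p)$. By Step 1, for each such $q$ and each $k$, some form $q^{(k)}$ of degree $r$ equals $q$ on $U_k$ and vanishes on the other subspaces. Then $q^{(k)}\circ F=q\circ F_k$, which gives the claim.

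*Step 3: if $t\ge d$ and $f\in\mathrm{Sym}^{t+1}(\mathbb R^p)$ has $x_j\circ f\in W_t$ for all $j$, then $f\in W_{t+1}$.* Write $x_j\circ f=\sum_ky_{jk}$ with $y_{jk}\in\mathrm{Sym}^t(U_k)$. Then

$$\sum_k\,(x_i\circ y_{jk}-x_j\circ y_{ik})=0. \tag{5}$$

We claim that each summand vanishes. For $t-1\ge r$ this follows from Step 1. The only other case is $t=2$ in (b), where the summands lie in $U_k$ and vanish for $k\notin P_i\cup P_j$.

If $P_i\cap P_j\ne\emptyset$, local directness applies to (5). If $P_i\cap P_j=\emptyset$, then $x_ix_j$ vanishes on every $U_k$. It therefore annihilates every $x_l\circ f$, so $(x_ix_j)\circ f=0$. This means $\sum_{k\in P_i}x_i\circ y_{jk}=0$, and each term vanishes by local directness. The same holds with $i$ and $j$ exchanged. The claim follows.

Consequently $f_k=\sum_je_j\otimes y_{jk}$ is symmetric in its first two indices and in its last $t$ indices, so it is symmetric. Its last index lies in $U_k$, so $f_k\in\mathrm{Sym}^{t+1}(U_k)$ by (F2). Finally, $f=\sum_kf_k$.

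*Step 4: $\mathcal K(F)=\bigoplus_k\mathcal K(F_k)$.* Step 2 gives the inclusion $\supseteq$. Let $T\in\mathcal K(F)$. Then $g\circ T\in W_{n-\deg g}$ for all $g$ of degree $r$. By Step 3 the same holds for degrees $r-1,\dots,0$. So $T=\sum_kT_k$ with $T_k\in\mathrm{Sym}^n(U_k)$. Steps 1 and 2 give $V(T_k)\subseteq V(F_k)$.

*Step 5: conclusion.* If $c$ is isolated in $F_k$ with form $q$, then $c\in U_k$, and Step 4 shows that $c$ is isolated in $F$ with form $q^{(k)}$.

Conversely, let $c$ be isolated in $F$ with form $q$. Each $F_k$ lies in $\mathcal K(F)$, so each $q\circ F_k$ is a multiple of $c^{\otimes d}$. By Step 1 exactly one of them is nonzero, and it equals $c^{\otimes d}$. For that $k$, the inclusion $\mathcal K(F_k)\subseteq\mathcal K(F)$ shows that $c$ is isolated in $F_k$. ∎

### A.4. Proof of Lemma 3.4

(a) By Lemma A.2 with $\sigma=1$, no $U_k$ contains an axis for almost all $\Lambda$. So the members of $\mathcal U$ intersect pairwise in $\{0\}$. In this proof, let $k$ index all members of $\mathcal U$. Then $|P_i|\le\ell+1$.

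Suppose $\sum_ky_k=0$ with $y_k\in\mathrm{Sym}^{\ell+1}(U_k)$. Fix $i$, an index $k\in P_i$, and linear forms $h_1,\dots,h_\ell$. Choose a linear form $h_j'$ that equals $h_j$ on $U_k$ and vanishes on the $j$-th other member of $P_i$, if there is one. The form $x_ih_1'\cdots h_\ell'$ vanishes on all members except $U_k$. Hence $(x_ih_1\cdots h_\ell)\circ y_k=0$. This also holds trivially when $k\notin P_i$, so $y_k=0$ by (F1).

For a single group the hypothesis is vacuous. For independent confounders it holds because two columns with at least two free entries each are almost never parallel.

(b) The tensors $c^{\otimes r}$ span a space of dimension $\binom{p+r-1}{r}$. So $e_1^{\otimes r},\dots,e_p^{\otimes r}$ can be extended by $m$ further powers to a linearly independent set. Some corresponding minor is then a nonzero polynomial in $\Lambda$.

(c) By Lemma A.2 with $\sigma=2$, the sum of all the $U_k$ and any two axes is direct for almost all $\Lambda$. ∎

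### A.5. Proof of Lemma 3.5

Put $\kappa_i=\mathrm{cum}_n(S_i)$, $G_k=\mathrm{cum}_n(L^{(k)})$ and $F_k=\Lambda_k\cdot G_k$. Then

$$F_\Lambda=\sum_i\kappa_ie_i^{\otimes n}+\sum_kF_k .$$

By Lemma A.2 we may assume that each $\Lambda_k$ is injective and that no $U_k$ contains an axis. Vectors indexed by one group are regarded as vectors in $\mathbb R^m$ by padding with zeros.

Under (R2) or (R3), Theorems 2.5 and 2.2(b) give

$$\mathrm{Iso}(F_\Lambda)=\{e_i:\kappa_i\ne0\}\ \cup\ \bigcup_k\Lambda_k\,\mathrm{Iso}(G_k). \tag{6}$$

We take $\Gamma=\bigcup_k\mathrm{Iso}(G_k)$. It remains to treat (R1).

*Step 1: the axes are isolated.* Let $\kappa_i\ne0$, and let $\ell_i\le\ell$ groups point to $X_i$. For each of them choose a linear form $w_k$ that vanishes on $U_k$ and has $w_k(e_i)=1$. Since $r>\ell_i$, the form $x_i^{r-\ell_i}\prod_kw_k$ vanishes on every $U_k$ and on every other axis. It equals $1$ at $e_i$, so Theorem 2.3 applies.

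*Step 2: tangent spaces.* For $c\ne0$, let

$$N_t(c)=\Big\{\tfrac{d}{d\tau}(c+\tau u)^{\otimes t}\big|_{\tau=0}\ :\ u\text{ arbitrary}\Big\}.$$

Identify a symmetric tensor $y$ with the polynomial $y(v,\dots,v)$. Then $N_t(c)$ consists of the forms of degree $t$ divisible by $(c^\top v)^{t-1}$. We record three properties.

- **(N1)** *If $t\ge3$ and $c,c'$ are not parallel, then $N_t(c)\cap N_t(c')=\{0\}$.* A common member would have a divisor of degree $2t-2>t$.

- **(N2)** *A form $g$ of degree $j<t$ maps $N_t(c)$ into $N_{t-j}(c)$, injectively if $g(c)\ne0$.* Differentiating $g(c+\tau u)(c+\tau u)^{\otimes(t-j)}$ gives the polynomial $(c^\top v)^{t-j-1}(u'^\top v)$, where $u'=\partial_ug(c)\,c+(t-j)g(c)\,u$. Suppose $g(c)\neq0$. If $u$ is not a multiple of $c$, then $u'\ne0$. If it is, Euler's identity gives $u'=t\,g(c)\,u$.

- **(N3)** *If $t\ge2$ and $0\ne(c^\top v)^{t-1}(u^\top v)\in\mathrm{Sym}^t(U)$, then $c,u\in U$.* The product is invariant under translating $v$ by vectors in $U^\perp$, and hence so is each linear factor.

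*Step 3: definition of $\Gamma$.* Let $\Gamma_k$ be the set of directions $\gamma$ for which some form $g$ of degree $2r$ satisfies

$$g(\gamma)\ne0,\qquad 0\ne g\circ G_k\in N_{n-2r}(\gamma).$$

Take distinct $\gamma,\gamma'\in\Gamma_k$, with forms $g,g'$. By (N2), the tensor $(gg')\circ G_k$ lies in $N_{n-4r}(\gamma)\cap N_{n-4r}(\gamma')$. It is zero by (N1), because $n-4r\ge3$. The injectivity in (N2) then forces $g'(\gamma)=0$.

Thus each of these forms is nonzero at its own direction and zero at all the others. They are linearly independent, so $\Gamma_k$ is finite. Put $\Gamma=\bigcup_k\Gamma_k$.

*Step 4: no other direction occurs.* Consider the triples $(\Lambda,c,q)$ such that every $\Lambda_k$ is injective, $q(c)\ne0$, $q\circ F_\Lambda=c^{\otimes d}$, and $c$ is parallel to no axis and to no member of $\Lambda\Gamma$. They form a semialgebraic set. Every semialgebraic set is a finite union of smooth manifolds (Bochnak et al., 1998, Section 2.9).

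Suppose the projection of this set to $\Lambda$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of the manifolds. So $c$ and $q$ can be chosen as smooth functions of $\Lambda$ on a nonempty open set.

Fix a point of this open set and a group $k$. Replacing $\Lambda_k$ by $(1+\tau)^{1/n}\Lambda_k$ changes $F_\Lambda$ to $F_\Lambda+\tau F_k$. Differentiating $q\circ F_\Lambda=c^{\otimes d}$ at $\tau=0$ gives

$$\dot q\circ F_\Lambda+q\circ F_k\in N_d(c).$$

Now contract with $q$. Since $q\circ(\dot q\circ F_\Lambda)=\dot q(c)\,c^{\otimes(n-2r)}$, property (N2) yields

$$q^2\circ F_k\in N_{n-2r}(c)\qquad\text{for every }k.$$

Suppose one of these tensors is nonzero. By (N3) and the injectivity of $\Lambda_k$, we have $c=\Lambda_k\gamma$ for some $\gamma$, and $g(z)=q(\Lambda_kz)^2$ satisfies $0\ne g\circ G_k\in N_{n-2r}(\gamma)$. Also $g(\gamma)=q(c)^2\ne0$. So $\gamma\in\Gamma_k$, which was excluded.

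Therefore all of them vanish, and

$$q(c)\,c^{\otimes(n-2r)}=q^2\circ F_\Lambda=\sum_i\kappa_i\,q(e_i)^2\,e_i^{\otimes(n-2r)}.$$

The right side is a diagonal tensor of order at least two. Hence $c$ is an axis, which was also excluded. This contradiction shows that the projection has measure zero. ∎

### A.6. Proof of Lemma 3.6

We show by induction that $J$ is closed under taking descendants. Assume this holds before a step. Some $i\notin J$ has all its children in $J$, and then $\mathrm{supp}(a_i)\setminus J=\{i\}$. So the step can be carried out.

Now let $c\in\mathcal C$ and $i$ be any pair with $\mathrm{supp}(c)\setminus J=\{i\}$. There are two cases.

1. The support of $c$ is a union of sets $\mathrm{De}(L_a)$. It then contains $\mathrm{De}(X_i)$, so all children of $X_i$ lie in $J$.
2. We have $c=a_j$. If $j\in J$, then $\mathrm{supp}(c)\subseteq J$, which is impossible. Since $j\in\mathrm{supp}(a_j)$, we get $j=i$. Suppose $X_i$ has children outside $J$, and let $X_u$ be the first in a causal order. Any indirect path from $X_i$ to $X_u$ would pass through an earlier child, which lies in $J$, and would force $u\in J$. Hence $(a_i)_u=b_{ui}\ne0$, a contradiction.

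In both cases $J\cup\{i\}$ is closed under descendants, and $a_i$ is among the candidates for $i$. Every other candidate falls under case 1, so its support contains $\mathrm{De}(X_i)\supseteq\mathrm{supp}(a_i)$. Therefore $a_i\in\mathcal A_i$, and any other member of $\mathcal A_i$ has support exactly $\mathrm{De}(X_i)$.

In that event $\mathrm{De}(X_i)$ is a union of sets $\mathrm{De}(L_a)$. One of these contains $i$, and so equals $\mathrm{De}(X_i)$. ∎

### A.7. Proof of Theorem 3.7

By Theorem 2.2, Step 1 returns $\mathrm{Iso}(F)$ with probability one. By (4) and Lemma 3.5, this set consists of $a_1,\dots,a_p$ and some of the vectors $A\Lambda\gamma$ with $\gamma\in\Gamma$.

*Part (ii).* We have

$$(A\Lambda\gamma)_j=\sum_a\gamma_a\sum_{\text{paths }L_a\to\cdots\to X_j}(\text{product of the edge coefficients}).$$

Distinct paths give distinct monomials, and $\Gamma$ is finite and does not depend on the coefficients. So for almost all $(B,\Lambda)$, each $A\Lambda\gamma$ has support $\bigcup_{a:\gamma_a\ne0}\mathrm{De}(L_a)$. Lemma 3.6 gives (ii).

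*Part (i).* Fix $\Lambda$, and let $\hat A$ be any matrix considered in Step 3. Its $i$-th column is supported in $\mathrm{De}(X_i)$ and has $i$-th entry $1$. The same is then true of $R=(I-B)\hat A$, so both matrices are unit triangular in a true causal order. By (4), the columns of $R$ are normalized members of $\mathrm{Iso}(F_\Lambda)$. Thus $R$ belongs to a finite set of unit triangular matrices that does not depend on $B$. Moreover,

$$I-\hat B=R^{-1}(I-B).$$

For a true edge $X_i\to X_j$, the $(j,i)$ entry on the right is an affine function of $B$ in which $b_{ji}$ has coefficient $-1$. It is nonzero for almost all $B$. The sets involved are semialgebraic, so Fubini's theorem applies.

Hence, for almost all $(B,\Lambda)$, every candidate $\hat B$ contains all true edges. Since $B$ itself is a candidate, a sparsest one has exactly the true edges.

*Part (iii).* Each $G_k$ is now a nonzero scalar. By (6), $\mathcal C$ is the set of columns of $[A\Lambda,\ A]$, and these are pairwise non-parallel by $r$-independence. Neither $\Gamma$ nor $\mathrm{Iso}(F_\Lambda)$ depends on the laws, so neither do the null sets above. Without masking, the unused directions are the columns of $A\Lambda$. Multiplying them by $I-B$ gives $\Lambda$. ∎

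### A.8. Proof of Corollary 3.8

For each $L_a$, fix a pure set $Q_a$ and a child $X_{\pi(a)}$ in it. This child has no other latent parent. No edge between observed variables enters or leaves $Q_a$. So each $\mathrm{De}(X_i)$ lies either inside $Q_a$ or outside it, whereas $\mathrm{De}(L_a)$ meets both sides. Thus no confounder is masked.

(a) Use groups of size one. Suppose the sum over $P_i\cup P_j$ is not direct. Then $\Lambda\gamma\in\mathrm{span}(e_i,e_j)$ for some $\gamma\ne0$. Since each confounder has three children, $\gamma$ has at least two nonzero entries, say $\gamma_a$ and $\gamma_{a'}$. The vector $\Lambda\gamma$ is nonzero at $\pi(a)$ and $\pi(a')$, so $\{i,j\}=\{\pi(a),\pi(a')\}$. But then $P_i\cap P_j=\emptyset$. Hence $\mathcal U$ is locally direct. By Theorem 2.5 and (4), $\mathcal C$ consists of the columns of $[A\Lambda,\ A]$.

Let $j\in\mathrm{De}(L_a)$, and choose a child $X_o$ of $L_a$ such that exactly one of $X_j,X_o$ lies in $Q_a$. The only source these two variables can share is $L_a$. If $(A\Lambda)_{ja}=0$, they are independent although d-connected through $L_a$, contrary to faithfulness. So column $a$ of $A\Lambda$ has support $\mathrm{De}(L_a)$. Lemma 3.6 now gives $A$, hence $B$ and the directions of the columns of $\Lambda$.

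Finally, $\mathrm{Cov}(X)=\sum_{c\in\mathcal C}\sigma_c^2\,cc^\top$. The matrices $cc^\top$ are linearly independent by $2$-independence, so the scales $\sigma_c$ are determined up to sign.

(b) Among any $t$ confounders, one contributes three children. Each of the other $t-1$ contributes its own child $X_{\pi(a)}$, which has no other latent parent. This gives $t+2$ distinct children. Apply Lemma 3.4(c) and Theorem 3.7(ii) with a single group. ∎

### A.9. Proof of Proposition 5.1

Let $b,b'\in(0,1)$ be the two edge coefficients. The noise columns are $u=(1,b)^\top$ and $e_2$ in the first model, and $u'=(b',1)^\top$ and $e_1$ in the second. For almost all coefficients, the $2\ell+4$ columns of the two mixing matrices are pairwise non-parallel. By the Vandermonde determinant, the $t$-th tensor powers of any $t+1$ of them form a basis of $\mathrm{Sym}^t(\mathbb R^2)$.

Take all means to be zero. The identity

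$$b'\,uu^\top+b(1-bb')\,e_2e_2^\top=b\,u'u'^\top+b'(1-bb')\,e_1e_1^\top$$

has positive coefficients, and its four matrices span $\mathrm{Sym}^2(\mathbb R^2)$. We can therefore give the confounders small positive variances and adjust the four noise variances, keeping them positive, so that the covariances agree.

For $3\le t\le2\ell+2$, each of the $2\ell+4$ powers $c^{\otimes t}$ lies in the span of the others. So there is a relation $\sum_c\beta_{c,t}\,c^{\otimes t}=0$ with every $\beta_{c,t}\ne0$. Give the source with column $c$ the $t$-th cumulant $\delta\beta_{c,t}$ if it belongs to the first model, and $-\delta\beta_{c,t}$ if it belongs to the second. For small $\delta\ne0$, such laws exist by Lemma A.3, applied to Gaussians with the chosen variances. The observed cumulants then agree up to order $2\ell+2$. ∎

### A.10. Proof of Proposition 5.2

Let group $k$ be the one in the statement. Take a minimal subset of it that violates Assumption 3.1, and let $t\ge2$ be its size. By minimality it has exactly $t$ children and satisfies Hall's condition. So for almost all $\Lambda$, the space $U_k$ contains the axes of all these children.

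Choose two of them, with $X_j$ before $X_i$ in the causal order. Put $M_\theta=I+\theta e_ie_j^\top$ and define $B_\theta$ by $I-B_\theta=M_\theta(I-B)$. The matrices $B_\theta$ are distinct and respect the same causal order. Also $M_\theta U_k=U_k$, and $M_\theta e_l=e_l$ for $l\ne j$.

Define a new model with coefficient matrix $B_\theta$. Give it loadings $\Lambda_k$ for group $k$, and $M_\theta\Lambda_{k'}$ for each other group $k'$. Keep all laws, except that $L^{(k)}$ is replaced by a vector $L'$ satisfying

$$\mathrm{cum}_s(\Lambda_kL')=\mathrm{cum}_s(M_\theta\Lambda_kL^{(k)})+\mathrm{cum}_s(S_j)\big((M_\theta e_j)^{\otimes s}-e_j^{\otimes s}\big),\qquad 1\le s\le n.$$

The right side lies in $\mathrm{Sym}^s(U_k)$ and tends to $\mathrm{cum}_s(\Lambda_kL^{(k)})$ as $\theta\to0$. Lift the difference through a right inverse of $\Lambda_k$ on $U_k$. Lemma A.3 then shows that $L'$ exists for all small $\theta$.

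The total disturbance of the new model has the same cumulants up to order $n$ as $M_\theta(\Lambda L+S)=(I-B_\theta)X$. Its observed vector therefore has the same cumulants as $X$ up to order $n$. ∎
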